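\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sD}{\mathsf D}
\newcommand{\sF}{\mathsf F}
\newcommand{\sV}{\mathsf V}
\newcommand{\cc}{c_{\mathrm{crit}}}
\newcommand{\ck}{c_{\mathrm{keep}}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}

\title{Recovery by Divergence: Long-Time Limit Theorems for\\ High-Dimensional Stochastic Gradient Descent}
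\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when online stochastic gradient descent (SGD) with step size $c/N$, run without projection on the quadratic loss of a saturating neuron, finds the hidden direction of an $N$-dimensional single-index model with information exponent at least three. Rangriz showed that the correlation is mean-reverting at every fixed point of the radius, and that the radius diverges once $c$ exceeds a threshold. We prove that SGD learns only in the divergent phase. Below the threshold, no polynomial number of samples gives weak recovery. For sigmoids, this remains true for every decreasing step-size schedule. Above the threshold, SGD recovers the direction if the link is not even and the activation has distinct limits at $\pm\infty$, and it fails otherwise. The recovery time has order $N^{3k/2-2}$, where $k$ is the index of the first nonzero odd Hermite coefficient of the link, and its limit law is given by the explosion time of an explicit diffusion. A second threshold decides whether the radius keeps growing after recovery or collapses. For a $\tanh$ neuron we exhibit a range of constant step sizes in which SGD learns and forgets the direction repeatedly, and the overlap converges to an alternating renewal process.
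\end{abstract}

\section{Introduction}

A basic question about stochastic gradient descent (SGD) is which step sizes allow it to learn. In high dimensions this question is usually studied through summary statistics. With step size $c/N$ in dimension $N$, the overlaps of a network with its teacher follow an ordinary differential equation (ODE) for $O(N)$ steps. This description goes back to Biehl and Schwarze \cite{BS} and to Saad and Solla \cite{SS}, and it was made rigorous in, e.g., \cite{Goldt, BAGJ24, CPPS}. Ben Arous, Gheissari, and Jagannath \cite{BAGJ24} showed that this scaling is critical, in that the gradient noise adds a corrector to the population gradient flow.

Hard problems are not solved in $O(N)$ steps. For a single-index model with information exponent $k\ge3$, SGD projected onto the sphere needs about $N^{k-1}$ samples, and the guarantee uses the much smaller step size $N^{-k/2}$ \cite{BAGJ21}. Smoothing, reusing samples, alternating between layers, or averaging a Langevin dynamics can lower this cost \cite{DNGL, Dandi, LOSW, TME, WDL}. Less is known about the algorithm without projection. Braun, Ha Quang, and Imaizumi \cite{BMI} obtain upper bounds for small step sizes. Barzilai and Shamir \cite{BarS} prove a lower bound of order $N^{k-1}$, up to logarithms, under a bound on a gradient condition number. None of these works decides whether plain SGD at the critical scale ever leaves the equator.

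The closest work is that of Rangriz \cite{Ran}, who computed the effective dynamics of this algorithm near the equator. There the corrector heats the radius of the iterate. If $c$ is below a threshold, the radius can settle at a fixed point. At information exponent at least three, the rescaled correlation is then always a mean-reverting Ornstein--Uhlenbeck (OU) process. If $c$ is above the threshold, the radius diverges. It is natural to read the first case as slow learning and the second as failure.

In this paper we show that, for saturating activations, the opposite is true. In the stable phase SGD stays near the equator for longer than any power of $N$ (Theorem \ref{trap}). In the divergent phase the growth of the radius lowers the angular step size until the signal overcomes the mean reversion. We prove a functional limit theorem for this escape, on the time scale $N^{3k/2-2}$ (Theorem \ref{main}). Together, these theorems characterize polynomial-time recovery for every $c$ other than the threshold itself (Corollary \ref{iff}). We then follow SGD after recovery. The radius either continues to grow, in which case the direction converges, or it collapses (Theorem \ref{after}). A collapse can erase what was learned and restart the process (Theorem \ref{cycles}).

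Several ingredients have precedents. Divergence of the norm of a sigmoidal student at large step size appears in \cite{BS}, at information exponent one and at the level of the ODE. That norm growth tunes the step size of an exactly scale-invariant model is an idea of Arora, Li, and Lyu \cite{ALL}. Useful instabilities and cycles in training have been reported as the catapult effect \cite{Lew}, as the slingshot effect for adaptive optimizers \cite{Thi}, and for batch normalization with weight decay \cite{Lob}. Our model has no normalization, weight decay, or adaptivity.

\section{Setting and Assumptions}

Let $x^*\in\mathbb S^{N-1}$. The teacher produces i.i.d.\ samples
\[
y_n=f(\langle a_n,x^*\rangle)+\epsilon_n,\qquad a_n\sim\mathcal N(0,I_N),
\]
where the noise $\epsilon_n$ is independent of $a_n$ and has mean zero, variance $C_\epsilon\ge 0$, and finite moments of all orders. The student has activation $\sigma$ and loss $L_N(x;a,y)=(y-\sigma(\langle a,x\rangle))^2$. The model of \cite{Ran} is the case $\sigma=f$. Online SGD is the recursion
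\[
X_{n+1}=X_n-\delta\,\nabla L_N(X_n;a_{n+1},y_{n+1}),\qquad \delta=\frac cN,\qquad X_0\sim\mathcal N\Big(0,\frac{\rho^2}{N}I_N\Big),
\]
where $c,\rho>0$ are fixed. Our summary statistics are the \emph{radius} and the \emph{overlap},
\[
r_n=\|X_n\|,\qquad q_n=\langle X_n,x^*\rangle/\|X_n\|.
\]
By rotation invariance they form a Markov chain. The variables of \cite{Ran} are $m=rq$ and $r_\perp^2=r^2(1-q^2)$. An event holds \emph{with high probability} if its probability tends to one as $N\to\infty$.

Let $\varphi$ be the standard Gaussian density, let $H_j$ be the monic Hermite polynomials, and put $\alpha_j=\int fH_j\varphi$. We write $\|f\|_{L^2}$ for the Gaussian $L^2$ norm.

\begin{assumption}\label{ass}
The following conditions are in force throughout.
\begin{enumerate}
\item[(A1)] $f\in C^2(\R)$ is not constant, and $f,f',f''$ grow at most polynomially.
\item[(A2)] The information exponent of $f$ is at least three, i.e., $\alpha_1=\alpha_2=0$.
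\item[(A3)] $\sigma\in C^1(\R)$, $\sigma'(0)\ne0$, and $\sigma$ saturates: $|\sigma'(z)|\le C(1+|z|)^{-3}$.
\end{enumerate}
\end{assumption}

\begin{definition}
The \emph{jump} of $\sigma$ is $J=\sigma(+\infty)-\sigma(-\infty)$. If $f$ is not even, its \emph{odd information exponent} $k\ge3$ is the least odd $j$ with $\alpha_j\neq0$. We call $\sigma$ a \emph{sigmoid} if it is also odd and $C^3$, with $\sigma'$ positive and non-increasing on $[0,\infty)$.
\end{definition}

Let $u,\xi$ be independent standard Gaussians, independent of the noise $\epsilon$. For $r>0$ and $q\in[-1,1]$, set
\[
z=ru,\qquad a_*=qu+\sqrt{1-q^2}\,\xi,\qquad g=2\big(f(a_*)+\epsilon-\sigma(z)\big)\sigma'(z),
\]
and define the following functions of $(r,q)$:
\begin{gather*}
\sA=-r\,\E[gz],\qquad \sB=r\,\E[g^2],\qquad \sD=\tfrac c2\sB-\sA,\\
\sF=r\,\E[g\,(a_*-qu)],\qquad \sV=r\,\E[g^2(a_*-qu)^2].
\end{gather*}
Here $\sA$ is the confinement, $\frac c2\sB$ is the heating by the corrector, and $\sF$ is the signal. Up to the time change $c/r^3$, the effective ODE on the time scale $N$ is
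\begin{equation}\label{ode}
\dot r=r\sD,\qquad \dot q=r\sF-\tfrac c2\sB q.
\end{equation}
Substituting $u=z/r$ gives $r\,\E[\,\cdot\,]=\int\varphi(z/r)\,\E_{\xi,\epsilon}[\,\cdot\,]\dd z$. By (A3) and dominated convergence, all five functions extend continuously to $(0,\infty]\times[-1,1]$. We write $\sB_0,\sV_0,\sD_0$ for their values at $(\infty,0)$, and set $\sD_1=\sD(\infty,\pm1)$ and $\sF_\infty(q)=\sF(\infty,q)$. Since $f$ is not constant, $\sV_0>0$ and $\sB(r,0)>0$ for all $r\in(0,\infty]$.

\begin{definition}
The \emph{divergence threshold} is
\[
\cc=\sup_{r\ge\rho}\Psi(r)<\infty,\qquad\text{where}\quad \Psi(r)=\frac{2\sA(r,0)}{\sB(r,0)}.
\]
\end{definition}

For $\sigma=f$, this $\Psi$ is the function introduced in \cite{Ran}. We take the supremum only over the radii that SGD must cross in order to diverge. Note that $\sD(r,0)$ has the sign of $c-\Psi(r)$, and that $\Psi(r)\to0$ as $r\to0$.

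\begin{remark}\label{sigm}
For a sigmoid, $\Psi$ is strictly increasing. Indeed, put $v=\E y^2$. Then $\Psi(r)$ is the mean of
\[
\frac{z}{\sigma(z)}\cdot\frac1{\sigma'(z)}\cdot\frac{\sigma(z)^2}{\sigma(z)^2+v}
\]
under the density proportional to $\sigma'^2(\sigma^2+v)\varphi(z/r)$. This function is strictly increasing in $|z|$, and the densities have a strictly monotone likelihood ratio in $|z|$. Hence, for every $\rho$,
\begin{equation}\label{ccsig}
\cc=\frac{\int z\sigma\sigma'\dd z}{\int\sigma'^2(\sigma^2+\E y^2)\dd z}.
\end{equation}
\end{remark}

\section{Main Results}

\subsection{Trapped regime}

We begin with the cases in which SGD fails.

\begin{theorem}\label{trap}
Fix $\eta>0$ and $p<\infty$. In each of the following cases, $\max_{n\le N^p}|q_n|\le\eta$ with high probability.
\begin{enumerate}
\item[(i)] $c<\cc$. If $f$ and the noise are bounded, then $N^p$ may be replaced by $e^{\kappa N}$ for some $\kappa>0$.
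\item[(ii)] $\sigma$ is a sigmoid, $c<\cc$, and $\delta$ is replaced by any deterministic schedule $c/N\ge\delta_0\ge\delta_1\ge\dots>0$, which may depend on $N$.
\item[(iii)] $c>\cc$, and either $f$ is even or $J=0$.
\end{enumerate}
\end{theorem}

Case (ii) includes the step size $N^{-k/2}$ that succeeds on the sphere.

\subsection{Divergent regime}

Suppose now that $c>\cc$, that $f$ is not even, and that $J\neq0$. Then $\sD_0>0$. Define
\[
\beta=\frac{2J\varphi(0)H_{k-1}(0)\,\alpha_k}{(k-1)!}\neq0,\qquad \lambda=\frac{c\sB_0}{2\sD_0}=\frac{c}{c-\Psi(\infty)},
\]
and the scales of the overlap, the radius, and time,
\begin{equation}\label{scales}
\bar q=\sqrt{\frac{\sV_0}{N\sB_0}},\qquad \bar r=\frac{c\sB_0}{2|\beta|\,\bar q^{\,k-2}}\asymp N^{k/2-1},\qquad \bar n=\frac{N\bar r^{\,3}}{3c\sD_0}\asymp N^{3k/2-2}.
\end{equation}
By Lemma \ref{signal} below,
\begin{equation}\label{Finf}
\sF_\infty(q)=2J\varphi(0)(1-q^2)\,\E f'\big(\sqrt{1-q^2}\,\xi\big)=\beta q^{k-1}+O(|q|^{k+1}).
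\end{equation}
Let $q_*\in(0,1]$ be the first positive zero of $\sF_\infty$. For $\ell\in(0,q_*)$, the \emph{recovery time} is
\[
\tau_\ell=\min\{n:\ \sgn(\beta)\,q_n\ge\ell\}.
\]
The limit process solves
\begin{equation}\label{sde}
\mathrm dY_s=\lambda\big(e^sY_s^{k-1}-Y_s\big)\dd s+\sqrt{2\lambda}\dd W_s,\qquad s\in\R,
\end{equation}
where $W$ is a two-sided Brownian motion. Lemma \ref{limit} shows that exactly one solution is asymptotic, as $s\to-\infty$, to the stationary OU process driven by $W$. It explodes to $+\infty$ at an almost surely finite time $S$. We put $Y_s=+\infty$ for $s\ge S$, and $\zeta=e^{3S}$. The law of $\zeta$ depends only on $k$ and $\lambda$.

\begin{theorem}\label{main}
Suppose that $c>\cc$, that $f$ is not even, and that $J\neq0$. Fix $\ell\in(0,q_*)$ and put $n(t)=\lfloor t\bar n\rfloor\wedge\tau_\ell$. Then, as $N\to\infty$,
\[
\left(\frac{\tau_\ell}{\bar n},\ \Big(\frac{r_{n(t)}^3}{\bar r^{\,3}}\Big)_{t>0},\ \Big(\frac{\sgn(\beta)\,q_{n(t)}}{\bar q}\Big)_{t>0}\right)\ \Longrightarrow\ \Big(\zeta,\ (t\wedge\zeta)_{t>0},\ \big(Y_{\frac13\log t}\big)_{t>0}\Big).
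\]
The convergence of the processes is locally uniform on $(0,\infty)$, and the last one takes values in $[-\infty,\infty]$. Moreover, with high probability $|q_n|<\ell$ for all $n<\tau_\ell$.
\end{theorem}

The limit does not depend on $\ell$. Thus on the time scale $\bar n$ the absolute overlap jumps from $0$ to any level below $q_*$ at a single random time. The probability of success tends to one whatever the sign of the initial overlap. Theorems \ref{trap} and \ref{main} give the following characterization.

\begin{corollary}\label{iff}
Let $c\neq\cc$. There exist $\eta>0$ and $p<\infty$ such that $\max_{n\le N^p}|q_n|>\eta$ with probability bounded away from zero if and only if
\[
c>\cc,\qquad \sigma(+\infty)\neq\sigma(-\infty),\qquad\text{and}\qquad f\text{ is not even}.
\]
\end{corollary}

Recovery changes the gradient noise, and therefore the balance between heating and confinement. What happens next is decided by the sign of $\sD_1$.

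\begin{theorem}\label{after}
In the setting of Theorem \ref{main}, suppose that $q_*=1$.
\begin{enumerate}
\item[(i)] If $\sD_1>0$, then with high probability $r_n\to\infty$ and $X_n/\|X_n\|\to\sgn(\beta)x^*$ as $n\to\infty$.
\item[(ii)] If $\sD_1<0$, then for every small $\eta>0$ and every $K$ large enough in terms of $\eta$, the following holds. Let $\tau'$ be the first time after $\tau_{1-\eta}$ at which $r_n<K$. Then $\tau'/\tau_{1-\eta}\to1+\sD_0/|\sD_1|$ in probability, and with high probability $\sgn(\beta)q_n\ge1-2\eta$ for all $\tau_{1-\eta}\le n\le\tau'$.
\end{enumerate}
\end{theorem}

\begin{remark}
Both regimes occur in the matched model of \cite{Ran}. Take $\sigma(z)=f(z)=\erf(z/\sqrt2)-2\erf(z/\sqrt{14})$. This function is odd, $J=-2$, and
\[
\E f'\big(\sqrt{1-q^2}\,\xi\big)=2\varphi(0)\big((2-q^2)^{-1/2}-2(8-q^2)^{-1/2}\big).
\]
The right side has a double zero at $q=0$ and is positive on $(0,1]$, so $k=3$ and $q_*=1$. Also $|f|\le1$, so $\int zff'=\frac12\int(1-f^2)>0$ and $\cc>0$. SGD is therefore trapped for $c<\cc$. For every $c>\cc$, it finds the line spanned by $x^*$, to any fixed accuracy, in order $N^{5/2}$ steps.
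\end{remark}

\subsection{Example: a tanh neuron}

Let $\sigma=\tanh$ and $f=\alpha H_k$, with $k\ge3$ odd and $\alpha\neq0$. Then $\sF_\infty(q)=\beta q^{k-1}(1-q^2)$, so $q_*=1$. We have $\int z\sigma\sigma'=1$, $\int\sigma'^2=4/3$, and $\int\sigma^2\sigma'^2=4/15$. Hence $\sD_0=2\varphi(0)(c/\cc-1)$ and $\sD_1=2\varphi(0)(c/\ck-1)$, where
\[
\cc=\frac{15}{4+20(k!\,\alpha^2+C_\epsilon)}\ <\ \ck:=\frac{15}{4+20C_\epsilon}.
\]
For $c<\cc$ the neuron is trapped. For $c>\ck$ it learns the direction and keeps it. Between the thresholds it learns the direction, and then its radius collapses. The next theorem shows that the collapse can erase the overlap completely.

\begin{theorem}\label{cycles}
In this example, fix $k$ and $C_\epsilon\le1/10$. For every sufficiently small $|\alpha|>0$ there is $c'\in(\cc,\ck)$ such that the following holds for $c\in(\cc,c')$. Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\zeta$, and put
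\[
\varrho=\frac{c/\cc-1}{1-c/\ck}.
\]
Let $I(t)$ equal $0$ for a time $\zeta_1$, then $1$ for a time $\varrho\zeta_1$, then $0$ for a time $\zeta_2$, then $1$ for a time $\varrho\zeta_2$, and so on. Then $t\mapsto|q_{\lfloor t\bar n\rfloor}|$ converges in law to $I$ in $L^1_{\mathrm{loc}}[0,\infty)$.
\end{theorem}

\section{Discussion}

The exponent $3k/2-2$ has a simple explanation. At radius $r$ the angular step size is $\delta/r$. It reaches the value $N^{-k/2}$ of \cite{BAGJ21} when $r\asymp N^{k/2-1}$. At that radius only a fraction $1/r$ of the samples fall where $\sigma'$ is appreciable, so $N^{k-1}$ useful samples cost $N^{k-1}\cdot N^{k/2-1}$ steps. The saturated student is an affine function of $\sgn\langle a,x\rangle$, which explains why only $J$ and the odd part of $f$ enter.

The corrector has two effects. It produces the mean reversion found in \cite{Ran}, and above $\cc$ it also produces the growth that eventually defeats this mean reversion. The deterministic limit from a random start detects neither the recovery nor the cycles. The randomness of the microscopic OU process survives in the macroscopic recovery time, and it is generated afresh in each cycle.

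Our results describe the unmodified algorithm and do not give a faster one, since $3k/2-2>k-1$. They concern the direction of the iterate, up to sign, and not its risk. We have not treated $c=\cc$, unbounded activations, or networks with several neurons. The cycles are proved only for $c$ near $\cc$ and weak signal.

\section{Proofs}

The constants $C,\kappa>0$ may change from line to line and never depend on $N$ or $n$. The \emph{drift} of a function of the chain is the conditional mean of its increment over one step.

\subsection{Preliminary estimates}

\begin{lemma}\label{signal}
For all $r>0$ and $|q|\le1$, we have $|\sF(r,q)-\sF_\infty(q)|\le Cq^2/r$. If $f$ is even or $J=0$, then $\sF_\infty\equiv0$. Otherwise \eqref{Finf} holds, and in particular
\begin{equation}\label{Fbound}
|r\sF(r,q)|\le C\big(r|q|^{k-1}+q^2\big).
\end{equation}
If $\sigma$ is a sigmoid, then $\sA(r,0)=2r\,\E[z\sigma(z)\sigma'(z)]\asymp r^3$ for bounded $r$, and
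\begin{equation}\label{sigbound}
|\sA(r,q)-\sA(r,0)|\le C_\sigma\|f\|_{L^2}\,r^4|q|^3,\qquad |\sF(r,q)|\le C_\sigma\|f'\|_{L^2}\,r^3q^2,
\end{equation}
where $C_\sigma$ depends only on $\sigma$.
\end{lemma}

\begin{proof}
Gaussian integration by parts in $\xi$ gives
\[
\sF=2r(1-q^2)\,\E[\sigma'(z)f'(a_*)]=2(1-q^2)\int\sigma'(z)\,G_q(z/r)\dd z,
\]
where $G_q(t)=\varphi(t)\,\E f'(qt+\sqrt{1-q^2}\,\xi)$. By (A1), $\sup_t|G_q'(t)|\le C$ uniformly in $q$. For $|q|\le1/2$, Mehler's formula and (A2) give
\[
G_q(t)=\sum_{j\ge2}\frac{\alpha_{j+1}}{j!}\,q^jH_j(t)\varphi(t).
\]
We have $(H_j\varphi)'=-H_{j+1}\varphi$ and $|\alpha_j|\le\|f\|_{L^2}\sqrt{j!}$. Cram\'er's inequality gives $\sup|H_j\varphi|\le\sqrt{j!}$. Hence $\sup|G_q'|\le C\sum_{j\ge2}(j+1)|q|^j$, and so $\sup|G_q'|\le Cq^2$ for all $q$. Since $\int|z\sigma'|<\infty$, the first claim follows, with $\sF_\infty=2J(1-q^2)G_q(0)$. If $f$ is even, then $G_q(0)=0$. Otherwise the series gives \eqref{Finf}, because $H_j(0)\neq0$ exactly when $j$ is even.

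For a sigmoid, $\E[z\sigma'(z)]=0$, which gives the formula for $\sA(r,0)$. Put $\chi=\sigma'(ru)-\sigma'(0)$, so that $|\chi|\le C_\sigma r^2u^2$. By (A2),
\[
\sA(r,q)-\sA(r,0)=-2r^2\,\E[(f(a_*)-\alpha_0)u\chi],\qquad \sF=2r(1-q^2)\,\E[f'(a_*)\chi].
\]
The conditional means of $f(a_*)-\alpha_0$ and $f'(a_*)$ given $u$ have $L^2$ norms at most $|q|^3\|f\|_{L^2}$ and $q^2\|f'\|_{L^2}$. The Cauchy--Schwarz inequality yields \eqref{sigbound}.
\end{proof}

Let $(r',q')$ be the state one step after $(r,q)$, and put
\[
\Delta_1=\frac{r'}r-1,\qquad \Delta_2=q'-q,\qquad h=\frac\delta{r^3},\qquad \omega=\frac{\delta^2}{r^2(1+r)}.
\]

\begin{lemma}\label{step}
Fix $K<\infty$. Uniformly over $c\le K$, $r\ge c/K$, and $|q|\le1$, we have
\begin{gather}
\E\Delta_1=h\sD+O(\omega),\qquad \E\Delta_2=h\big(r\sF-\tfrac c2\sB q\big)+O(\omega),\label{mean}\\
\E|\Delta_i|^p\le C_p\,\omega\,(\delta/r)^{p-2}\qquad(i=1,2,\ p\ge2).\label{mom}
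\end{gather}
If also $r\ge1$, then $\E\Delta_2^2=\delta h\,(\sV+O(1/r))$.
\end{lemma}

\begin{proof}
Realize $u=\langle a,x\rangle/r$ and $a_*=\langle a,x^*\rangle$, and put $\tilde g=\delta g/r$. The update is $x'/r=x/r+\tilde ga$. Therefore
\[
(1+\Delta_1)^2=1+w,\qquad q'(1+\Delta_1)=q+\tilde ga_*,\qquad\text{where } w=2\tilde gu+\tilde g^2\|a\|^2.
\]
Since $\Delta_1\ge-1$ and $|q'|\le1$, we get $|\Delta_1|\le|w|$ and $|\Delta_2|\le|\tilde ga_*|+|w|$. We also get the exact identities
\begin{equation}\label{exact}
\Delta_1=\tilde gu+\tfrac12\tilde g^2\|a\|^2-\tfrac12\Delta_1^2,\qquad
\Delta_2=\tilde g(a_*-qu)-\tfrac q2\tilde g^2\|a\|^2+\tfrac q2\Delta_1^2-\Delta_1\Delta_2.
\end{equation}
The variable $\|a\|^2-u^2-\xi^2$ is $\chi^2_{N-2}$ and is independent of $(u,\xi,\epsilon)$. By (A1) and (A3), for $p,p'\ge1$,
\[
\E\big[|g|^p\,(1+|u|+|\xi|+\|a\|^2/N)^{p'}\big]\le\frac{C}{1+r}.
\]
Since $N\delta^2/r^2\le K\delta/r$, this proves \eqref{mom}. It also shows that $\E[\tilde g^2\|a\|^2]=hc\sB+O(\omega)$. Taking expectations in \eqref{exact} now gives \eqref{mean}. Finally, for $r\ge1$ the last three terms of $\Delta_2$ in \eqref{exact} have second moment $O(\omega/r^2)$, while the first has second moment $\delta h\sV$.
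\end{proof}

We record some consequences for fixed $c$ and $r\ge r_-$, where $r_->0$ is any constant. In this range $\omega\asymp h/N$. By Taylor's theorem and \eqref{mom}, for fixed $b\in\R$ and $\nu>0$,
\begin{align}
\text{drift of }r^b&=hr^b\big(b\sD+O(1/N)\big),\label{pow}\\
\text{drift of }q^2r^\nu&=hr^\nu\big(2qr\sF-(c\sB-\nu\sD)q^2+O(1/N)\big).\label{mixed}
\end{align}
For $b<0$ we always read $r^b$ as $(r\vee\frac{r_-}2)^b$. For $b>0$ and $r\le R$, \eqref{pow} also holds for $(r\wedge2R)^b$. Indeed, these truncations matter only when $|\Delta_1|>1/2$, and by \eqref{mom} with large $p$ that event contributes $O(hr^b/N)$. By \eqref{mom} again, with high probability every step taken from $\{r\ge r_-\}$ within a given polynomial time has $|\Delta_i|\le N^{-2/3}$. Overshoots at exit times are therefore negligible.

\begin{lemma}\label{barrier}
Let $p\ge3$ be an integer, $Z\in\R$, and $\mu,\gamma>0$. Let $\Delta$ be a random variable with $\E|\Delta|^j\le K\mu\gamma^{j-1}$ for $j\in\{2,p\}$. If $Z>0$, assume also that $\E\Delta\le-\mu$. Then
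\[
\E(Z+\Delta)_+^p-Z_+^p\le-\mu Z_+^{p-1}+C_{p,K}\,\mu\gamma^{p-1}.
\]
\end{lemma}

\begin{proof}
By Taylor's theorem, the left side is at most $\mu\,(-pZ_+^{p-1}+CZ_+^{p-2}\gamma+C\gamma^{p-1})$. Apply Young's inequality to the middle term.
\end{proof}

Call an adapted process $Z_n$ with $Z_0\le0$ a \emph{barrier} up to a stopping time $\tau$ if, before $\tau$, its increments are bounded above by variables that conditionally satisfy these hypotheses for every $p$, with $K=K_p$ and adapted $\mu,\gamma\le C/N$. For a barrier, $\E(Z_{n\wedge\tau})_+^p\le C_pnN^{-p}$. Hence
\begin{equation}\label{bar}
\Prob(\tau\le N^{p'},\ Z_\tau\ge\eta)\to0\qquad\text{for all }p'<\infty\text{ and }\eta>0.
\end{equation}

Finally, suppose that $c>\cc$. Since $[\rho,\infty]$ is compact, there are $r_-\in(0,\rho)$ and $\eta_0>0$ such that
\[
\kappa\le\sB,\sD\le C\qquad\text{on }\mathcal R=\{r\ge r_-,\ |q|\le\eta_0\}.
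\]
By \eqref{pow}, for each $b>0$ and large $N$, $r_n^{-b}$ is a supermartingale until the chain leaves $\mathcal R$. So for every $r_\downarrow\in[r_-,r_0)$,
\begin{equation}\label{down}
\Prob\big(r_n<r_\downarrow\text{ for some }n\text{ up to the exit time from }\mathcal R\big)\le(r_\downarrow/r_0)^b.
\end{equation}
As $b$ is arbitrary, this probability tends to zero whenever $\liminf r_0>r_\downarrow$.

\subsection{Proof of Theorem \ref{trap}}

At initialization, $r_0\to\rho$ and $q_0\to0$ in probability. It suffices to prove the bound $2\eta$ for all small $\eta$.

\emph{Case (i).} Choose $0<r_-<\rho<r_+$ with $\Psi(r_-)<c<\Psi(r_+)$. Let $\tau$ be the exit time from $[r_--\eta,r_++\eta]\times[-2\eta,2\eta]$. If $\eta$ is small, then in this box $\sD\le-\kappa$ for $r\ge r_+$, $\sD\ge\kappa$ for $r\le r_-$, $\sB\ge\kappa$, and $|r\sF|\le Cq^2$. By Lemma \ref{step}, the four processes
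\[
r_n-r_+,\qquad r_--r_n,\qquad \pm q_n-\eta
\]
are barriers with $\mu=\kappa/N$ and $\gamma=1/N$. One of them exceeds $\eta$ at time $\tau$, so \eqref{bar} gives the claim.

If the labels are bounded, then $N|\Delta_i|\le C(|u|+|\xi|+\|a\|^2/N)$, which has an exponential moment bounded uniformly in $N$. Let $Z$ be one of the four barriers. For small fixed $\vartheta>0$,
\[
\E e^{\vartheta N\Delta Z}\le1+\vartheta N\,\E\Delta Z+C\vartheta^2.
\]
This is at most $1$ when $Z>0$, and at most $C$ otherwise. Thus $\E e^{\vartheta NZ_{n\wedge\tau}}\le1+Cn$, and $\Prob(\tau\le n)\le4(1+Cn)e^{-\vartheta\eta N}$.

\emph{Case (ii).} Put $c_n=N\delta_n\le c$, and choose $r_+>\rho$ with $\Psi(r_+)>c$. For $r\le r_++1$ and small $|q|$, the functions $\hat\sA=\sA/r^3$ and $\hat\sB=\sB/r$ lie between two positive constants. For $\hat\sA$ this follows from \eqref{sigbound}. For $\hat\sB=\E g^2$ it follows by continuity up to $r=0$. Choose $b>0$ so small that $\hat\sB\ge16b^2\hat\sA$ there and $2b\sqrt c<\rho$. Let $\tau$ be the first time at which one of the inequalities
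\[
b\sqrt{c_n}\le r_n\le r_++\eta,\qquad |q_n|(1+r_n)\le2\eta
\]
fails. Before $\tau$, Lemma \ref{step} applies with $c_n$ in place of $c$. Put $\mu_n=\delta_nc_n/r_n^2\le C/N$. Then $\omega\le\mu_n/N$ and $\delta_n/r_n\le C/N$. By \eqref{mean} and \eqref{sigbound},
\begin{align*}
\E\Delta_1&=\tfrac12\mu_n\hat\sB-\delta_n\hat\sA+O(\mu_n/N),\\
\text{drift of }q(1+r)&=(1+r)\E\Delta_2+qr\,\E\Delta_1+O(\omega)\\
&=-q\Big(\tfrac12\mu_n\hat\sB+\delta_nr\big(\hat\sA+O(|q|)\big)\Big)+O(\mu_n/N).
\end{align*}
We obtain the following barriers, all with $\gamma=1/N$.
\begin{itemize}
\item $\pm q_n(1+r_n)-\eta$, with $\mu=\kappa\mu_n$.
\item $r_n-r_+$, with $\mu=\kappa\delta_n$. Here we use that $\sD$ decreases when $c$ is replaced by $c_n$.
\item $2-r_n/(b\sqrt{c_n})$, with $\mu=\kappa\delta_n$. Since $c_{n+1}\le c_n$, its increment is at most $-r_n\Delta_1/(b\sqrt{c_n})$. The $j$th absolute moment of this variable is at most $C(\delta_n/\sqrt{c_n})^j\le C\delta_nN^{1-j}$. When the process is positive, the choice of $b$ gives $\E\Delta_1\ge\kappa\delta_n$.
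\end{itemize}
Again \eqref{bar} gives the claim.

\emph{Case (iii).} Here $|r\sF|\le Cq^2$ for all $r$, by Lemma \ref{signal}. Hence $\pm q_n-\eta$ are barriers up to the exit from $\{r\ge r_-,|q|\le2\eta\}\subset\mathcal R$, with $\mu=\kappa h$ and $\gamma=1/N$. An exit through $r<r_-$ is excluded by \eqref{down}. \qed

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{iff}}

Replacing $(x^*,f)$ by $(-x^*,f(-\,\cdot))$ if necessary, we assume from now on that $\beta>0$. Note that $k-1$ is even. Let $U$ be the stationary solution of $\mathrm dU=-\lambda U\dd s+\sqrt{2\lambda}\dd W$.

\begin{lemma}\label{limit}
Almost surely, \eqref{sde} has a unique maximal solution $Y$ with $Y_s-U_s\to0$ as $s\to-\infty$. This solution, and every solution started at a finite time, explodes to $+\infty$ in finite time. Let $Y^L$ be solutions started at time $-L$ from a tight family of initial values, and let $S^L$ be their explosion times. Then $(S^L,Y^L)\to(S,Y)$ in probability as $L\to\infty$, locally uniformly with values in $[-\infty,\infty]$.
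\end{lemma}

\begin{proof}
With $\Theta=Y-U$, equation \eqref{sde} becomes the random ODE
\[
\Theta'=-\lambda\Theta+\lambda e^s(U_s+\Theta)^{k-1}.
\]
Almost surely $|U_s|=O(1+|s|)$. Given $K\ge1$, there is thus a random $s_K$ such that, for $s\le s_K$, the map $\Theta\mapsto e^s(U_s+\Theta)^{k-1}$ is bounded by $e^{s/2}\le\frac12$ and is $\frac12$-Lipschitz on $[-K,K]$. Therefore
\[
\Theta\mapsto\lambda\int_{-\infty}^se^{-\lambda(s-t)}e^t(U_t+\Theta_t)^{k-1}\dd t
\]
is a contraction on the continuous functions on $(-\infty,s_K]$ that are bounded by $K$. This proves existence and uniqueness. A solution with $|\Theta_{-L}|\le K$ stays in $[-K,K]$ until $s_K$. At that time its distance from the fixed point is at most $2Ke^{-\lambda(s_K+L)/2}$.

Every solution satisfies $\Theta'\ge-\lambda\Theta$. It therefore cannot explode to $-\infty$, and if it exists forever, then eventually $\Theta\ge-1$. By ergodicity there are arbitrarily large $j$ with $U\ge2$ on $[j,j+1]$. On such an interval, $(2+\Theta)'\ge\lambda(e^j-1)(2+\Theta)^2$, which forces explosion when $j$ is large.

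Finally, on any compact time interval, $\Theta'\ge\kappa\Theta^2$ once $\Theta$ is large. The time needed to go from a level $M$ to $+\infty$ is thus $O(1/M)$. Together with continuous dependence on $\Theta_{s_K}$ below the level $M$, this gives the last claim.
\end{proof}

The next lemma carries the chain across a range of radii that grows with $N$.

\begin{lemma}\label{climb}
Fix $\nu>0$ and $r_\downarrow\ge r_-$, and let $R,v>0$ depend on $N$. Suppose that
\[
\mathcal S=\{r_\downarrow\le r<R,\ q^2r^\nu\le v\}\subset\mathcal R,\qquad\text{and}\qquad 2qr\sF\le(c\sB-\nu\sD)q^2\ \text{ on }\mathcal S.
\]
Then for large $N$, the exit time $\tau$ from $\mathcal S$ of the chain started at $(r_0,q_0)\in\mathcal S$ satisfies
\[
\E\tau\le CNR^3,\qquad \E[q_\tau^2r_\tau^\nu]\le q_0^2r_0^\nu+CR^\nu/N,
\]
where $C$ does not depend on $R$, $v$, or the starting point.
\end{lemma}

\begin{proof}
By \eqref{pow}, in $\mathcal S$ the drifts of $(r\wedge2R)^3$ and $(r\wedge2R)^\nu$ are at least $\kappa/N$ and $\kappa hr^\nu$, respectively. The first bound gives the estimate on $\E\tau$. By \eqref{mixed}, the drift of $q^2r^\nu$ is at most $Chr^\nu/N$. Hence $q^2r^\nu-\frac CN(r\wedge2R)^\nu$ is a supermartingale up to $\tau$, and it is bounded below. Optional stopping gives the second estimate.
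\end{proof}

We also use the standard diffusion approximation for Markov chains \cite[Sections 11.1 and 11.2]{SV}, in its localized form. Suppose that a chain in an open subset of $\R^2$ makes $n_N\to\infty$ steps per unit time. Suppose that its increments satisfy $n_N\E\Delta\to b$, $n_N\E\Delta\Delta^T\to\Sigma$, and $n_N\E|\Delta|^4\to0$ uniformly on compact sets, with $b$ and $\Sigma^{1/2}$ locally Lipschitz, and that its initial laws converge. Then the chain stopped on leaving a relatively compact open set converges in law to the stopped diffusion with coefficients $(b,\Sigma)$, jointly with the exit time, provided that the exit time is almost surely continuous at the limit path.

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
We prove the theorem for every deterministic sequence of starting points with
\begin{equation}\label{start}
\liminf r_0>r_-,\qquad r_0=o(\bar r),\qquad q_0=O(N^{-1/2}).
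\end{equation}
This covers the Gaussian initialization by conditioning. Write $T=(r/\bar r)^3$ and $\tilde q=q/\bar q$.

\emph{Step 1: growth up to radius $e^{-L}\bar r$.} Choose $\nu\in(0,\frac1{k-2}]$ such that $\nu\sD\le c\sB/2$ on $\mathcal R$. In Lemma \ref{climb}, take $r_\downarrow=r_-$, $R=e^{-L}\bar r$, and $v=\bar q^{\,2}\bar r^{\,\nu}$. By \eqref{scales}, on $\mathcal S$ we have
\[
q^2\le CN^{-1/2},\qquad r|q|^{k-2}\le C(r/\bar r)^{1-\nu(k-2)/2}\le Ce^{-L/2}.
\]
By \eqref{Fbound}, the hypotheses of the lemma hold for large $L$ and $N$. Thus
\[
\E\tau\le Ce^{-3L}\bar n,\qquad \E\big[\tilde q_\tau^{\,2}\,(r_\tau/\bar r)^\nu\big]\le Ce^{-\nu L}+o(1),
\]
with $C$ independent of $L$. By Markov's inequality and \eqref{down}, the event $\{r_\tau\ge R\}$ has probability at least $1-Ce^{-\nu L}-o(1)$. On this event $T_\tau\to e^{-3L}$ in probability, and
\[
\limsup_{N\to\infty}\E[\tilde q_\tau^{\,2};\,r_\tau\ge R]\le C.
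\]
Along a subsequence, the conditional law of $\tilde q_\tau$ on this event converges to a law $\pi_L$. The laws $\pi_L$ have uniformly bounded second moments, so they are tight as $L\to\infty$.

\emph{Step 2: the diffusive phase.} We have $\bar nh=1/(3\sD_0T)$. By Lemma \ref{step} and \eqref{pow}, for $r\ge r_-$ and bounded $T$,
\begin{equation}\label{Tinc}
\bar n\,\E\Delta T=\sD/\sD_0+O(1/N),\qquad \bar n\,\E|\Delta T|^j=O(1/N)\quad(j\ge2).
\end{equation}
For $T$ in a compact subset of $(0,\infty)$, all $q$, and $j\ge2$,
\begin{equation}\label{qinc}
\bar n\,\E\Delta\tilde q=\frac{r\sF-\frac c2\sB q+O(1/N)}{3\sD_0T\bar q},\qquad \bar n\,\E|\Delta\tilde q|^j\le C\big(\sqrt N\,r\big)^{2-j}.
\end{equation}
Suppose also that $\tilde q$ is bounded. Lemma \ref{signal} and the definition of $\bar r$ give $r\sF/\bar q\to\frac c2\sB_0T^{1/3}\tilde q^{\,k-1}$. Using also the last statement of Lemma \ref{step}, we find that, uniformly on compact sets,
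\[
\bar n\,\E\Delta T\to1,\qquad \bar n\,\E\Delta\tilde q\to\frac\lambda{3T}\big(T^{1/3}\tilde q^{\,k-1}-\tilde q\big),\qquad \bar n\,\E(\Delta\tilde q)^2\to\frac{2\lambda}{3T}.
\]
These are the coefficients of $t\mapsto(t,Y_{\frac13\log t})$. Hence the chain $(T,\tilde q)$ after time $\tau$ converges to $(t,Y^L_{\frac13\log t})_{t\ge e^{-3L}}$, with $Y^L_{-L}\sim\pi_L$, up to the exit from $(2/K,K/2)\times(-M,M)$. The exit time is continuous because $t$ is strictly increasing and $Y^L$ is nondegenerate. By Lemma \ref{limit}, if $K$ and then $M$ are large, then with probability close to one the limit exits through $+M$, at a time close to $e^{3S^L}$.

\emph{Step 3: from $\tilde q=M$ to $q=\ell$.} Consider the region
\[
\mathcal B=\{1/K\le T\le K,\ \tilde q\ge M_0,\ q<\ell\},\qquad M_0<M.
\]
Since $\ell<q_*$, we have $\sF_\infty(q)\ge\kappa q^{k-1}$ on $[0,\ell]$. By Lemma \ref{signal} and \eqref{qinc}, if $M_0$ is large in terms of $K$ and $\ell$, then on $\mathcal B$,
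\[
\bar n\,\E\Delta\tilde q\ge\kappa\tilde q^{\,k-1}-C\tilde q\ge\tfrac\kappa2\,\tilde q^{\,2}.
\]
Let $\phi$ be a positive, bounded, non-increasing $C^2$ function with bounded second derivative and $\phi(y)=1/y$ for $y\ge1$. We apply Taylor's theorem separately on the event $|\Delta\tilde q|\le\tilde q/2$ and on its complement. After enlarging $M_0$, this gives, on $\mathcal B$,
\[
\bar n\,\E\Delta\phi(\tilde q)\le-\tfrac\kappa2+C\tilde q^{\,-3}\,\bar n\,\E\big[|\Delta\tilde q|^2+|\Delta\tilde q|^5\big]\le-\tfrac\kappa4.
\]
Start from the endpoint of Step 2, where $\phi\le1/M$. By optional stopping, the mean exit time from $\mathcal B$ is at most $C\bar n/M$, and the probability of an exit through $\tilde q<M_0$ is at most $M_0/M$. By \eqref{Tinc} and Doob's inequality, the largest change of $T$ before the exit has mean at most $C/M+o(1)$. So, with probability tending to one as $N\to\infty$ and then $M\to\infty$, the exit occurs through $q\ge\ell$. It takes negligible time on the scale $\bar n$, the change in $T$ is negligible, and $\tilde q\ge M_0$ throughout.

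\emph{Conclusion.} The level $M_0$ can be taken arbitrarily large. Steps 2 and 3 therefore show that the chain between the times $\tau$ and $\tau_\ell$ converges to $(t,Y^L_{\frac13\log t})$ run until its explosion, jointly with its duration. Now let $L\to\infty$. The duration and the failure probability of Step 1 vanish, and Lemma \ref{limit} identifies every subsequential limit as the one stated. Finally, $|q_n|=o(1)$ in Steps 1 and 2, and $q_n>0$ in Step 3. This gives the last assertion.
\end{proof}

Corollary \ref{iff} follows from Theorem \ref{main} and cases (i) and (iii) of Theorem \ref{trap}.

\subsection{Proofs of Theorems \ref{after} and \ref{cycles}}

We use the Robbins--Siegmund theorem \cite{RS} in the following form. Suppose that a nonnegative adapted process has drift at most $u_n-v_n$, with $u_n,v_n\ge0$ adapted. Then almost surely on $\{\sum u_n<\infty\}$, the process has a finite limit and $\sum v_n<\infty$.

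\begin{proof}[\textbf{Proof of Theorem \ref{after}}]
For small $\eta$ and large $K$, we have $|\sD-\sD_1|\le|\sD_1|/2$ on
\[
\mathcal C=\{r\ge K,\ q\ge1-2\eta\}.
\]
Since $\sF_\infty>0$ on $(0,1)$, we may enlarge $K$ so that $\E\Delta_2\ge\kappa hr$ on $\mathcal C\cap\{q\le1-\eta\}$. Start the chain at time $\tau_{1-\eta}$, when its radius $r_{\mathrm{in}}$ has order $\bar r$, and let $\tau$ be its exit time from $\mathcal C$. By \eqref{mom}, $Z=1-\eta-q$ is a barrier up to $\tau$, with $\mu=\kappa hr$ and $\gamma=1/(Nr)$.

(i) By \eqref{pow}, the drift of $1/r$ in $\mathcal C$ is at most $-\kappa h/r$. So an exit through $r<K$ has probability at most $K/r_{\mathrm{in}}$, and
\begin{equation}\label{summable}
\E\sum_{n<\tau}h_n/r_n\le C/r_{\mathrm{in}}.
\end{equation}
By Lemma \ref{barrier} with $p=3$, the drift of $Z_+^3$ is at most $Ch/r$. By \eqref{summable}, an exit through $q<1-2\eta$ has probability at most $C/r_{\mathrm{in}}$. Thus $\tau=\infty$ with high probability.

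Now fix $N$ and work on $\{\tau=\infty\}$. Since $h/r=\delta r^{-4}$, \eqref{summable} gives $r_n\to\infty$. The drift of $r$ is at most $Chr$, so the Robbins--Siegmund theorem forces $\sum h_nr_n=\infty$. Let $0<\eta'<\eta$ and $Z'=1-\eta'-q$. For $r$ above a constant depending on $\eta'$, Lemma \ref{barrier} bounds the drift of $(Z')_+^3$ by
\[
-\kappa'hr\,(Z')_+^2+C'h/r.
\]
After enlarging $C'$, now depending on $N$, this bound holds on all of $\mathcal C$. Hence $(Z_n')_+$ converges and $\sum h_nr_n(Z_n')_+^2<\infty$, so the limit is zero. As $\eta'$ is arbitrary, $q_n\to1$.

(ii) By \eqref{pow}, the drift of $r^3$ in $\mathcal C$ is at most $-\kappa/N$. The mean exit time from a point of radius $r$ is therefore at most $CNr^3$. In particular, $\tau$ is polynomially bounded with high probability. By \eqref{bar}, with high probability $q_\tau\ge1-2\eta$, and then $\tau=\tau'$.

By \eqref{Tinc} and Doob's inequality, $T$ moves at speed $\sD/\sD_0$ on the time scale $\bar n$, up to an error that vanishes in probability. Repeat the argument with a smaller $\eta'$ and a larger $K'$, for which $\sD$ is as close to $\sD_1$ as we wish. This changes the duration by $o(\bar n)$. Indeed, $\tau_{1-\eta'}-\tau_{1-\eta}=o(\bar n)$ in probability by Step 3 above, and the descent from $K'$ to $K$ within $\mathcal C$ takes mean time $O(N)$. Therefore
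\[
\frac{\tau'-\tau_{1-\eta}}{\bar n}-\frac{\sD_0}{|\sD_1|}\,T_{\tau_{1-\eta}}\to0
\]
in probability. By Theorem \ref{main}, $T_{\tau_{1-\eta}}$ and $\tau_{1-\eta}/\bar n$ converge jointly to the same positive variable $\zeta$. This proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{cycles}}]
Here $\beta>0$ means that $\alpha H_{k-1}(0)>0$. Since $f$ is a polynomial, the coefficients of \eqref{ode} are smooth in $r$ and polynomial in $q$. The interval $q\in[0,1]$ is invariant, and $m=rq$ satisfies
\begin{equation}\label{mode}
\dot m=m\,(r\sF/q-\sA).
\end{equation}

\emph{Step 1: at $c=\cc$, large radii decrease.} By Mehler's formula, $\E[H_k(a_*)\mid u]=q^kH_k(u)$ and $\E[H_k(a_*)^2\mid u]=k!+q^2Q(q,u)$ for a polynomial $Q$. With $\psi=2z\sigma'-4c\sigma\sigma'^2$, we obtain
\begin{equation}\label{Ddiff}
\sD(r,q)-\sD(r,0)=2c\alpha^2q^2\int\sigma'(z)^2\,Q\big(q,\tfrac zr\big)\varphi\big(\tfrac zr\big)\dd z+\alpha q^k\int\psi(z)\,(H_k\varphi)\big(\tfrac zr\big)\dd z.
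\end{equation}
The multiplication formula $H_k(s\xi)=\sum_j\frac{k!}{(k-2j)!\,j!\,2^j}s^{k-2j}(s^2-1)^jH_{k-2j}(\xi)$, with $s^2=1-q^2$, gives
\[
k!+q^2Q(q,0)=k!\sum_j\binom k{2j}\binom{2j}j4^{-j}(1-q^2)^{k-2j}q^{4j}\le k!\,\frac{1+(1-2q^2)^k}2.
\]
As $k$ is odd, $Q(q,0)\le-\kappa$ on $[0,1]$. The first integral in \eqref{Ddiff} is thus negative for large $r$, uniformly in $q$.

For the second integral, $\int z^2\sigma'=\pi^2/6$ and $\int z\sigma\sigma'^2=1/3$. Hence, as $r\to\infty$,
\[
r\int\psi(z)\,(H_k\varphi)\big(\tfrac zr\big)\dd z\to kH_{k-1}(0)\varphi(0)\,\frac{\pi^2-4c}3,
\]
uniformly for bounded $c$. Since $C_\epsilon\le1/10$, we have $\ck\ge5/2$. For small $|\alpha|$ it follows that $2.48\le\cc\le15/4$, and $2.48>\pi^2/4$. Together with Remark \ref{sigm}, this shows that there is $K_0$, independent of $\alpha$, such that at $c=\cc$,
\[
\sD(r,q)\le\sD(r,0)<0\qquad\text{for }K_0\le r<\infty,\ q\in[0,1].
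\]

\emph{Step 2: the ODE returns to the equator.} As $r\to0$, we have $\E g^2\to4\E y^2>0$ and $\E[gz]\to0$, uniformly in $q$. So there is $r_{\min}\in(0,K_0)$ such that $\sD>0$ for $r\le r_{\min}$ and all $c\ge\cc$.

Since $\sD_1<0$ at $c=\cc$, the constants $\eta\le1/4$ and $K\ge K_0$ in the proof of Theorem \ref{after} can be fixed for all $c$ near $\cc$. Consider the solutions of \eqref{ode} started in $\Gamma=\{K\}\times[\frac12,1]$. At $c=\cc$, Step 1 shows that they enter the strip $r_{\min}\le r\le K_0$ and remain there. In this strip, \eqref{sigbound} gives
\[
r\sF/q-\sA\le r^3(C|\alpha|-\kappa),
\]
with $C$ and $\kappa$ independent of $\alpha$. Fix $\alpha$ so small that the right side is negative. Then $m\to0$ by \eqref{mode}.

Next, $\sA(r,0)\ge\kappa$ on $[r_{\min},\infty]$, and $|r\sF/q|\le C(|m|+|q|)$ by \eqref{Fbound}. So there is $m_*>0$ such that $r\sF/q-\sA\le-\kappa/2$ on $\{r\ge r_{\min},|m|<m_*\}$. This set is forward invariant for every $c\ge\cc$, because $\sA$ and $\sF$ do not depend on $c$. At $c=\cc$, every solution from $\Gamma$ enters it. By compactness of $\Gamma$ and continuity in $c$, the same holds for $c\in(\cc,c')$, for some $c'\in(\cc,\ck)$.

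Fix such a $c$. Along these solutions $m\to0$, hence $q\to0$. Then $\sD\ge\kappa$ eventually, by Remark \ref{sigm}, and so $r\to\infty$. Put $\nu=\lambda+1$. Since $\lambda=c/(c-\cc)>1$, we have $\nu>2$, and the logarithmic derivative of $q^2r^\nu$ satisfies
\[
2r\sF/q-c\sB+\nu\sD\to-(\lambda-1)\sD_0<0.
\]
Consequently $q^2r^\nu\to0$.

\emph{Step 3: the overlap returns to order $N^{-1/2}$.} On $\{q^2r^\nu\le1\}$ we have $r|q|\le r^{1-\nu/2}$. By \eqref{Fbound}, the hypotheses of Lemma \ref{climb} therefore hold with $v=1$, any $R$, and a large constant $r_\downarrow$. Fix a small $\eta'>0$.

By Theorem \ref{after}(ii), at time $\tau'$ the chain is within $o(1)$ of $\Gamma$ with high probability. By Lemma \ref{step} and the diffusion approximation with $\Sigma=0$, it then follows \eqref{ode}, with speed $c/r^3$, on the time scale $N$. By Step 2, after $O(N)$ further steps it reaches, with high probability, a point of bounded radius with $r\ge2r_\downarrow$ and $q^2r^\nu\le\eta'$.

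From this point, apply Lemma \ref{climb} with $R=(\eta'N)^{1/\nu}$, together with \eqref{down}. With probability at least $1-C\eta'-o(1)$, the chain exits with $R\le r\le2R$ and $q^2\le R^{-\nu}=1/(\eta'N)$. Since $\nu>2$, we have $R=o(\sqrt N)$, and so $R=o(\bar r)$. The exit point thus satisfies \eqref{start}, and the mean time used is $O(NR^3)=o(\bar n)$.

\emph{Conclusion.} By Theorems \ref{main} and \ref{after}(ii), on the scale $\bar n$ a cycle consists of a period of length $\zeta$ with $|q|$ near $0$ and a period of length $\zeta\sD_0/|\sD_1|=\varrho\zeta$ with $q$ near $1$. The transitions take negligible time. Since $\eta'$ is arbitrary, Step 3 shows that with probability arbitrarily close to one the cycle ends at a point satisfying \eqref{start}. The limit law of a cycle is the same for every sequence of such starting points. By the strong Markov property, any fixed number of consecutive cycles converge jointly to independent copies of this law. Since $\sum_j\zeta_j=\infty$ almost surely, the theorem follows.
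\end{proof}

\end{document}
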